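\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remarks}{Remarks}[section]
\newcommand{\htheta}{\widehat\theta}
\newcommand{\hsigma}{\widehat\sigma}
\newcommand{\htau}{\widehat\tau}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Brunner--Konietschke theorem on the unbiased estimator of the Mann--Whitney variance}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brunner and Konietschke (2024) gave a rank representation of Bamber's estimator of the variance of the Mann--Whitney statistic $\htheta$. Their main theorem states that, with or without ties, this estimator is unbiased, $L_2$-consistent, non-negative, and at most $\htheta(1-\htheta)/(m-1)$, where $m$ is the smaller sample size. We give a short, self-contained proof of the whole theorem. The estimator is a weighted sum of three averages over the $2\times2$ subtables of the table of pairwise comparisons. Every term in these averages is a square or a product of two numbers of the same sign. Both bounds follow by replacing the three weights with the smallest or the largest of them, and consistency follows from the same representation. The argument also yields sharper bounds and a rate of convergence that needs no condition on the ratio of the sample sizes.
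\end{abstract}

\section{Introduction}

For independent observations $X_1\sim F_1$ and $X_2\sim F_2$, the Mann--Whitney effect $\theta=P(X_1<X_2)+\frac12P(X_1=X_2)$ measures the tendency of $X_2$ to exceed $X_1$. Its usual estimator $\htheta$ goes back to Mann and Whitney (1947). Tests and confidence intervals for $\theta$ need an estimate of $\sigma_N^2=\Var(\htheta)$, and since they use its square root, this estimate should never be negative.

Unbiased estimators of $\sigma_N^2$ were given by Sen (1967), Hilgers (1981), and Shirahata (1993) for continuous distributions, and by Bamber (1975) for arbitrary ones. Their formulas contain terms of both signs, and Shirahata raised the possibility of negative values. Brunner and Konietschke (2024) expressed Bamber's estimator by placements and collected its properties in their Theorem~3.1. These are unbiasedness, $L_2$-consistency, non-negativity, and a sharp upper bound analogous to the inequality of Birnbaum and Klose (1957). Each property is treated there by a separate computation, and consistency rests on a result of Brunner and Munzel (2000). We know of no other proof of the complete theorem.

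The aim of this note is to obtain all four properties from one short computation. It combines two classical ideas: the decomposition of a variance into components (Hoeffding, 1948), and the sign argument behind Chebyshev's inequality for similarly ordered sequences (Hardy, Littlewood, and P\'olya, 1934). Everything that is needed is derived here, and no cited result enters the proof.

Sect.~\ref{model} fixes the notation. In Sect.~\ref{deriv} we derive the representation of the estimator, obtain unbiasedness on the way, and state the theorem. Sect.~\ref{lit} relates the argument to earlier work, and Sect.~\ref{disc} contains a brief discussion. The remaining statements are read off from the representation in the Appendix.

\section{Statistical model and notations}\label{model}

\subsection{Pairwise comparisons and placements}

Consider independent random variables $X_{ik}\sim F_i$, $k=1,\dots,n_i$, $i=1,2$, where $n_1,n_2\ge2$, and put $N=n_1+n_2$ and $m=\min\{n_1,n_2\}$. The distributions are arbitrary, and $F_i(x)=P(X_{i1}<x)+\frac12P(X_{i1}=x)$ is the normalized distribution function.

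Let $c(x,y)$ be $1$, $\frac12$, or $0$ according as $x<y$, $x=y$, or $x>y$. The comparisons $c_{k\ell}=c(X_{1k},X_{2\ell})$ form a table with $n_1$ rows and $n_2$ columns. Its mean and its proportion of ties are
\[
\htheta=\frac1{n_1n_2}\sum_{k,\ell}c_{k\ell},\qquad
\htau_N=\frac1{n_1n_2}\,\#\{(k,\ell):X_{1k}=X_{2\ell}\},
\]
and $E(\htheta)=E(c_{k\ell})=\theta$. The placements, which are the differences between the overall and the internal mid-ranks, are
\[
R^*_{1k}=\sum_{\ell=1}^{n_2}(1-c_{k\ell}),\qquad
R^*_{2\ell}=\sum_{k=1}^{n_1}c_{k\ell}.
\]
We write $\overline R{}^*_{i\cdot}$ for their mean in sample $i$, and $Q_i^2=\sum_{k=1}^{n_i}(R^*_{ik}-\overline R{}^*_{i\cdot})^2$.

\subsection{The variance and its estimator}

The estimator of $\sigma_N^2=\Var(\htheta)$ studied by Brunner and Konietschke is
\begin{equation}\label{est}
\hsigma_N^2=\frac1{(n_1-1)(n_2-1)}\left(\frac{Q_1^2+Q_2^2}{n_1n_2}-\Big[\htheta(1-\htheta)-\tfrac14\htau_N\Big]\right).
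\end{equation}
Let $\sigma_1^2=\Var(F_2(X_{11}))$ and $\sigma_2^2=\Var(F_1(X_{21}))$. Consistency refers to
\begin{equation}\label{sN}
s_N^2=N\left(\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}\right),
\end{equation}
which by independence is the variance of
\[
U_N=\sqrt N\Big[\frac1{n_2}\sum_\ell F_1(X_{2\ell})-\frac1{n_1}\sum_kF_2(X_{1k})+1-2\theta\Big].
\]

\section{Derivation of a non-negative representation of $\hsigma_N^2$}\label{deriv}

\subsection{Subtables and basic results}\label{basic}

Let $z_{k\ell}=c_{k\ell}-\htheta$. A \emph{subtable} is a choice of an ordered pair of rows $k\ne k'$ and an ordered pair of columns $\ell\ne\ell'$. We denote its centered entries by
\[
\begin{pmatrix}u&v\\u'&v'\end{pmatrix}
=\begin{pmatrix}z_{k\ell}&z_{k\ell'}\\z_{k'\ell}&z_{k'\ell'}\end{pmatrix}
\]
and the average over all subtables by $\av{\cdot}$. Put
\[
A=\av{u^2},\qquad B=\av{uv},\qquad C=\av{uu'},\qquad D=\av{uv'}.
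\]
These are the mean products of two centered entries whose cells, respectively, coincide, share only the row, share only the column, or share neither.

Since $c_{k\ell}^2$ equals $c_{k\ell}-\frac14$ for a tie and $c_{k\ell}$ otherwise,
\begin{equation}\label{A}
A=\htheta(1-\htheta)-\tfrac14\htau_N .
\end{equation}
Up to sign, the row and column sums of $(z_{k\ell})$ are the centered placements, and the total sum is $0$. Squaring these sums and dividing by $n_1n_2$ gives
\begin{gather}
\frac{Q_1^2}{n_1n_2}=A+(n_2-1)B,\qquad \frac{Q_2^2}{n_1n_2}=A+(n_1-1)C,\label{Q}\\
0=A+(n_2-1)B+(n_1-1)C+(n_1-1)(n_2-1)D.\label{total}
\end{gather}
Inserting (\ref{A}) and (\ref{Q}) into (\ref{est}) and then using (\ref{total}), we find
\begin{equation}\label{minusD}
\hsigma_N^2=-D=\htheta^{\,2}-\av{c_{k\ell}\,c_{k'\ell'}}.
\end{equation}
The factors $c_{k\ell}$ and $c_{k'\ell'}$ have no observation in common and are therefore independent. Hence
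\begin{equation}\label{unb}
E(\hsigma_N^2)=E(\htheta^{\,2})-\theta^2=\sigma_N^2 .
\end{equation}

\subsection{Three non-negative components}

For each subtable define
\begin{gather*}
h_1=\tfrac12(u-u')(v-v'),\qquad h_2=\tfrac12(u-v)(u'-v'),\\
h_3=\tfrac14\big[(u-u')-(v-v')\big]^2,
\end{gather*}
and let $V_i=\av{h_i}$. The centering cancels in the differences, so each $h_i$ depends only on the four observations of its subtable.

The function $c(x,y)$ is non-increasing in $x$. Thus $u-u'$ and $v-v'$ both lie in $[0,1]$ if $X_{1k}\le X_{1k'}$, and both lie in $[-1,0]$ otherwise. Likewise, by monotonicity in $y$, the differences $u-v$ and $u'-v'$ both lie in $[0,1]$ or both in $[-1,0]$. Consequently,
\begin{equation}\label{sign}
0\le h_i\le\tfrac12,\qquad i=1,2,3.
\end{equation}

Multiplying out the $h_i$ and averaging gives
\[
V_1=B-D,\qquad V_2=C-D,\qquad V_3=A-B-C+D.
\]
Therefore $V_1+V_2+V_3=A-D$ and, by (\ref{total}),
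\[
n_2V_1+n_1V_2+V_3=A+(n_2-1)B+(n_1-1)C-(N-1)D=-n_1n_2D.
\]
Since $-D=\hsigma_N^2$, these two identities read
\begin{align}
\hsigma_N^2&=\frac{V_1}{n_1}+\frac{V_2}{n_2}+\frac{V_3}{n_1n_2},\label{rep}\\
A+\hsigma_N^2&=V_1+V_2+V_3.\label{sum}
\end{align}
They lead to the theorem of Brunner and Konietschke in the following slightly stronger form.

\begin{theorem}\label{main}
In the model of Sect.~\ref{model}, for all $n_1,n_2\ge2$ and with or without ties, the estimator $\hsigma_N^2$ in (\ref{est}) satisfies the following.
\begin{enumerate}
\item If $\sigma_1^2,\sigma_2^2>0$, then
\[
E\left(\frac{N\hsigma_N^2}{s_N^2}-1\right)^2\le\frac{2}{m\,\min\{\sigma_1^4,\sigma_2^4\}}.
\]
In particular, the left-hand side tends to $0$ if $N\to\infty$ with $N/n_i\le N_0<\infty$, $i=1,2$.
\item
\begin{enumerate}
\item $E(\hsigma_N^2)=\sigma_N^2$.
\item With $A=\htheta(1-\htheta)-\frac14\htau_N$,
\[
0\le\frac{A}{n_1n_2-1}\le\hsigma_N^2\le\frac{A}{m-1}\le\frac{\htheta(1-\htheta)}{m-1}.
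\]
There are samples with $\hsigma_N^2=0$, and there are samples with $\hsigma_N^2=\htheta(1-\htheta)/(m-1)>0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Statement 2(a) is (\ref{unb}). Statements 1 and 2(b) are deduced from (\ref{sign})--(\ref{sum}) in the Appendix.

\begin{remarks}\rm\mbox{}
\begin{enumerate}
\item The rate in Statement 1 and the two bounds involving $A$ are not part of the original theorem. The rate shows that $m\to\infty$ suffices for consistency.
\item By Statement 2(b), $\hsigma_N^2=0$ if and only if $A=0$, that is, if and only if all $c_{k\ell}$ are equal. This happens exactly when one sample lies strictly below the other or all $N$ observations coincide.
\item For the samples $\{1,1,2,2,3\}$ and $\{3,4,4,4,5\}$ considered by Brunner and Konietschke, one comparison equals $\frac12$ and all others equal $1$. Here $V_1=V_2=0$ and $V_3=\frac4{25}\cdot\frac1{16}=0.01$, so (\ref{rep}) reproduces their value $\hsigma_N^2=0.0004$. Since $A=0.0096$, these data attain the lower bound $A/(n_1n_2-1)$.
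\end{enumerate}
\end{remarks}

\section{Comparison with Arguments from the Literature}\label{lit}

We describe the earlier arguments and indicate which parts of Sect.~\ref{deriv} are already known.

\subsection*{The Brunner--Konietschke Proof}

Our comments refer to the arXiv version of their paper. Unbiasedness is obtained there from the exact formula for $\sigma_N^2$, the covariance matrix of the placements, and Lancaster's theorem on quadratic forms. Consistency is reduced to that of the empirical variances of the placements, which is quoted from Brunner and Munzel (2000). None of these tools is needed here.

The division of the products into four types (without centering) and the formula $\hsigma_N^2=\htheta^{\,2}-\av{c_{k\ell}c_{k'\ell'}}$ both appear in their Appendix. Each of the two bounds is reduced there to an inequality between the resulting sums. For the upper bound, this inequality is stated without a separate argument. For the lower bound, it is inferred from the positivity of certain terms and from the numbers of terms in the sums. That step needs more than these two facts. The table with rows $(1,\frac12)$ and $(\frac12,1)$ has only positive entries, yet (\ref{minusD}) gives $\frac9{16}-\frac58<0$. Property (\ref{sign}) excludes such tables and supplies what is needed.

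\subsection*{Unbiased Variance Estimators for $U$-Statistics}

Subtracting the mean product over disjoint sets of observations from the squared statistic, as in (\ref{minusD}), is a standard route to an unbiased variance estimator; see Wang and Lindsay (2014) and, for two-way tables, McCullagh (2000). Identity (\ref{rep}) is the sample version of Hoeffding's variance decomposition, and the $V_i$ are the usual unbiased estimators of the variance components in a two-way random-effects layout. For this point of view in ROC analysis see Gallas et al.\ (2009). Grend\'ar (2025) also arrives at (\ref{est}) from the Hoeffding decomposition, by solving a linear system for the coefficients.

The closest general result we know is due to Le Minh (2026). His Proposition~7(ii) contains the decomposition (\ref{rep}) for arbitrary arrays, and his Theorem~1 gives ratio consistency for exchangeable arrays under moment and contraction conditions. In that generality the estimator can be negative and is truncated at zero.

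\subsection*{Chebyshev's Inequality and Cliff's Lower Limit}

Writing a covariance as a mean of products of two differences of equal sign is the classical proof of Chebyshev's inequality (Hardy et al., 1934). The contribution of this note is to apply it to the estimated components $V_1$ and $V_2$, and to pair (\ref{rep}) with (\ref{sum}), so that both bounds become a comparison of weights. A quantity similar to $A/(n_1n_2-1)$ was suggested by Cliff (1993) as a lower limit to be imposed on his variance estimate. By Theorem~\ref{main}, $\hsigma_N^2$ never falls below $A/(n_1n_2-1)$.

\section{Discussion}\label{disc}

The proof separates the algebra from the role of the ordering. If $\hsigma_N^2$ is read as $-D$ and $A$ as $\av{u^2}$, then (\ref{rep}) and (\ref{sum}) hold for every real table. The ordering of the observations enters only through (\ref{sign}): of any two rows of the comparison table one dominates the other, and the same is true of the columns. This is why the unbiased estimator is non-negative for the Mann--Whitney statistic although it need not be for other $U$-statistics. Ties do not disturb this property and require no case distinction beyond (\ref{A}).

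The subtables serve only for the proof. For computation, the rank formula (\ref{est}) remains the convenient one.

\section{Appendix: Proof of Theorem~\ref{main}}

\subsection{$L_2$-Consistency}

Given $X_{1k}$ and $X_{1k'}$, the differences $u-u'$ and $v-v'$ are independent, and each has mean $F_2(X_{1k'})-F_2(X_{1k})$, because $E[c(x,X_{21})]=1-F_2(x)$. Hence
\[
E(V_1)=E(h_1)=\tfrac12E\big[F_2(X_{12})-F_2(X_{11})\big]^2=\sigma_1^2 .
\]
Conditioning on $X_{2\ell}$ and $X_{2\ell'}$ gives $E(V_2)=\sigma_2^2$ in the same way.

The variance of $V_i$ is the mean, over all ordered pairs of subtables, of the covariance of their two values of $h_i$. As usual for $U$-statistics, we count the overlapping pairs. The covariance vanishes unless the two subtables share a row or a column, which happens for a proportion of at most $4/n_1+4/n_2\le8/m$ of the pairs. By (\ref{sign}), each $h_i$ has variance at most $\frac1{16}$, so each covariance is at most $\frac1{16}$. Thus $\Var(V_i)\le1/(2m)$.

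Let $\|\cdot\|$ denote the $L_2$-norm and put $w=1/n_1+1/n_2$. Since $0\le V_3\le1$ and $N\ge\sqrt{2m}$, it follows from (\ref{sN}) and (\ref{rep}) that
\[
\Big\|\hsigma_N^2-\frac{s_N^2}N\Big\|
\le\sum_{i=1}^2\frac{\|V_i-\sigma_i^2\|}{n_i}+\frac{\|V_3\|}{n_1n_2}
\le\frac w{\sqrt{2m}}+\frac wN\le w\sqrt{\frac2m}.
\]
Dividing by $s_N^2/N\ge w\min\{\sigma_1^2,\sigma_2^2\}$ and squaring gives the inequality in Statement~1. If $N\to\infty$ with $N/n_i\le N_0$, then $m\ge N/N_0\to\infty$, and the bound tends to $0$.

\subsection{Non-Negativity and the Upper Bound}

The $V_i$ are non-negative by (\ref{sign}), and their weights in (\ref{rep}) lie between $1/(n_1n_2)$ and $1/m$. Hence, by (\ref{sum}),
\begin{equation}\label{sandwich}
\frac{A+\hsigma_N^2}{n_1n_2}\le\hsigma_N^2\le\frac{A+\hsigma_N^2}{m}.
\end{equation}
Solving for $\hsigma_N^2$ gives $A/(n_1n_2-1)\le\hsigma_N^2\le A/(m-1)$. Finally, $A=\av{u^2}\ge0$, and $A\le\htheta(1-\htheta)$ by (\ref{A}).

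\subsection{Sharpness of the Bounds}

Suppose that $n_1=m$. Place $j$ observations of sample~1 strictly below all of sample~2, and the other $m-j$ strictly above. Ties within a sample may be present or absent. Then $\htheta=j/m$ and $\htau_N=0$. Every row of the table is constant, so $V_2=V_3=0$, and the right-hand inequality in (\ref{sandwich}) is an equality. Therefore
\[
\hsigma_N^2=\frac{\htheta(1-\htheta)}{m-1}=\frac{j(m-j)}{m^2(m-1)},
\]
which is $0$ for $j=0$ and positive for $0<j<m$. If $n_2=m$, exchange the roles of the samples. Then every column is constant, $V_1=V_3=0$, and the same formula results. \hfill$\square$

\section{References}

\begin{description}
\item Bamber D (1975) The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. J Math Psychol 12: 387--415.

\item Birnbaum ZW, Klose OM (1957) Bounds for the variance of the Mann-Whitney statistic. Ann Math Stat 28: 933--945.

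\item Brunner E, Konietschke F (2024) An unbiased rank-based estimator of the Mann-Whitney variance including the case of ties. arXiv:2409.05038.

\item Brunner E, Munzel U (2000) The nonparametric Behrens-Fisher problem: Asymptotic theory and a small-sample approximation. Biom J 42: 17--25.

\item Cliff N (1993) Dominance statistics: Ordinal analyses to answer ordinal questions. Psychol Bull 114: 494--509.

\item Gallas BD, Bandos A, Samuelson FW, Wagner RF (2009) A framework for random-effects ROC analysis: Biases with the bootstrap and other variance estimators. Commun Stat Theory Methods 38: 2586--2603.

\item Grend\'ar M (2025) Wilcoxon-Mann-Whitney test of no group discrimination. arXiv:2511.20308.

\item Hardy GH, Littlewood JE, P\'olya G (1934) Inequalities. Cambridge University Press, Cambridge.

\item Hilgers R (1981) On an unbiased variance estimator for the Wilcoxon-Mann-Whitney statistic based on ranks. Biom J 23.

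\item Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19: 293--325.

\item Le Minh T (2026) Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

\item Mann HB, Whitney DR (1947) On a test of whether one of two random variables is stochastically larger than the other. Ann Math Stat 18: 50--60.

\item McCullagh P (2000) Resampling and exchangeable arrays. Bernoulli 6: 285--301.

\item Sen PK (1967) A note on asymptotically distribution-free confidence intervals for $\Pr(X<Y)$ based on two independent samples. Sankhy\=a A 29: 95--102.

\item Shirahata S (1993) Estimate of variance of Mann-Whitney statistic. J Jap Soc Comp Stat 6: 1--10.

\item Wang Q, Lindsay B (2014) Variance estimation of a general U-statistic with application to cross-validation. Stat Sinica 24: 1117--1141.
\end{description}

\end{document}
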